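# A Short Proof for Greedy Generalized Max Flow in Series-Parallel Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Beygang, Krumke and Zeck showed that the continuous generalized max flow problem on a two-terminal series-parallel graph is solved by repeatedly sending flow along a path of highest multiplier, without ever withdrawing flow. We give a short, self-contained proof. It rests on one linear inequality that compares the greedy flow with an arbitrary flow. The inequalities for two subgraphs are added in a parallel composition and chained in a series composition. Optimality follows without residual networks, flow decomposition or a duality theorem. The absence of flow generating cycles, on which the original proof is built, follows from the same inequality.

**Keywords:** generalized flow, greedy algorithm, series-parallel graphs

## 1 Introduction

Let $G=(V,A)$ be a directed graph with $m$ arcs, a source $s$ that no arc enters and a sink $t$ that no arc leaves. Each arc $a$ has a real capacity $c_a\ge 0$ and a real multiplier $\gamma_a>0$. For $f:A\to\mathbb R$, the *excess* of a node $v$ is
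$$\sum_{a\text{ enters }v}\gamma_a f(a)-\sum_{a\text{ leaves }v} f(a).$$
We call $f$ a (generalized) *flow* if

- $0\le f(a)\le c_a$ for every arc $a$,
- every node other than $s$ and $t$ has excess $0$.

The input and the output are the linear functions
$$\operatorname{in}(f)=\sum_{a\text{ leaves }s}f(a),\qquad \operatorname{out}(f)=\sum_{a\text{ enters }t}\gamma_a f(a).$$
The generalized max flow problem asks for a flow with the largest output. For a path or cycle $P$, we write $\gamma(P)$ for the product of its arc multipliers.

On arbitrary graphs, the problem has strongly polynomial algorithms due to Végh [11] and to Olver and Végh [8]. Radzik [10] obtained approximate solutions from a greedy strategy that uses forward arcs only. The main theorem of Beygang, Krumke and Zeck [3, Theorem 2.3] states that, on series-parallel graphs, this strategy never creates a generalized augmenting path. They conclude that it is exact on these graphs and yields an $\mathcal O(m^2)$ algorithm. A journal version is [7]; our numbering and comparisons refer to [3].

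We give a simpler proof of this theorem and of both conclusions. The dynamic programming algorithms of [3] for the flow value and for integral flows are not treated here.

The class of two-terminal series-parallel graphs (*sp graphs*) is generated by three rules:

- a single arc is an sp graph, with its tail as source and its head as sink,
- (parallel composition) two disjoint sp graphs $G_1,G_2$ may be glued source to source and sink to sink,
- (series composition) two disjoint sp graphs $G_1,G_2$ may be joined by gluing the sink of $G_1$ to the source of $G_2$, which leaves the source of $G_1$ and the sink of $G_2$ as terminals.

Every sp graph is acyclic, and no arc enters its source or leaves its sink.

The proof in [3] excludes flow generating cycles from the residual network by induction on these rules. Most of the work lies in the parallel case. There, a hypothetical cycle is first straightened into a forward path and a backward path. One then returns to the step that completed the backward path and examines an infinitesimal augmentation. Afterwards, optimality is deduced from criteria based on the work of Onaga [9].

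Another route is to use the classical fact that a simple undirected $s$–$t$ path in an sp graph traverses all its arcs forwards (see Duffin [5]). This identifies the greedy strategy with Onaga's algorithm. A complete proof on these lines must establish the orientation property, show that Onaga's augmentations create no flow generating cycle, and prove the optimality criteria. Our argument needs none of these three ingredients, and it uses no cited result.

From [3] we keep the induction on the composition rules and the observation, proved again below, that a greedy run induces greedy runs on the two parts. What changes is the statement carried through the induction. It is a Lagrangian inequality of the usual kind, and it describes supporting lines of the concave value function in [3, Section 2.2], whose shape is derived there from the optimality of the greedy strategy. The use of greedy paths and of their marginal values in sp graphs goes back to work on minimum cost flows by Bein, Brucker and Tamir [2] and by Booth and Tarjan [4]. Hoffman [6] and Bein, Brucker and Hoffman [1] treat more general path weights. As noted in [3], the series composition of [1] does not account for the effect of multipliers on the capacity constraints.

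## 2 Greedy Generalized Max Flow for Series-Parallel Graphs

Throughout this section, $G$ is an sp graph. We first describe the greedy strategy and prove the inequality. We then derive the theorem of [3] and the running time.

### 2.1 Greedy Strategy

A directed $s$–$t$ path in $G$ is *open* for a flow $f$ if $f(a)<c_a$ on all of its arcs. Sending $\delta$ units along a path means feeding $\delta$ units into its first arc and passing whatever leaves each arc on to the next.

**Definition 2.1.** A *greedy run* starts with the zero flow and performs finitely many steps, possibly none. Each step chooses an open path of highest multiplier and sends a positive amount along it, within the capacities. For a greedy run, let

- $\alpha$ be the highest multiplier of a path that is open at the end, with $\alpha=0$ if there is none,
- $\beta$ be the multiplier of the last path used, with $\beta=\infty$ if the run is empty.

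Ties, step sizes and the moment of stopping are arbitrary. The flow $f_x$ of [3] arises when each step sends as much as possible, until the input reaches $x$ or no path is open.

Arc flows never decrease during a run, so a path that is open at some moment was open at all earlier moments. By the greedy choice,
$$\beta\le\gamma(P)\ \text{ for every path $P$ used},\qquad\text{and}\qquad 0\le\alpha\le\beta. \tag{1}$$

The following theorem says that an additional unit of input gains at most $\alpha$ units of output, while giving up a unit of input loses at least $\beta$.

**Theorem 2.1.** *Let $f$ be the result of a greedy run on an sp graph $G$. For every flow $g$ in $G$ and every real number $\lambda$ with $\alpha\le\lambda\le\beta$,*
$$\operatorname{out}(g-f)\le\lambda\,\operatorname{in}(g-f). \tag{2}$$

*Proof.* Put $d=g-f$. We use induction on the number of arcs.

*Single arc.* If $a$ is the only arc, (2) reads $(\gamma_a-\lambda)\,d(a)\le0$. If $d(a)>0$, then $f(a)<c_a$, so $\gamma_a=\alpha\le\lambda$. If $d(a)<0$, then $f(a)>0$, so $\gamma_a=\beta\ge\lambda$. Thus (2) holds.

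In the remaining cases, $G$ is composed of $G_1$ and $G_2$. Both $f$ and $g$ restrict to flows in each $G_i$, and we write $d_i$ for the restriction of $d$.

*Parallel composition.* The $s$–$t$ paths of $G$ are those of $G_1$ together with those of $G_2$. Hence the steps taken in $G_i$ form a greedy run on $G_i$, with values $\alpha_i$ and $\beta_i$, say. Its open paths and its used paths are among those of the whole run, so (1) gives $\alpha_i\le\alpha\le\lambda\le\beta\le\beta_i$. By induction,
$$\operatorname{out}(d)=\operatorname{out}(d_1)+\operatorname{out}(d_2)\le\lambda\operatorname{in}(d_1)+\lambda\operatorname{in}(d_2)=\lambda\operatorname{in}(d).$$

*Series composition.* At any moment, the open paths of $G$ are exactly the concatenations $P_1P_2$ of open paths of $G_1$ and $G_2$. The product $\gamma(P_1)\gamma(P_2)$ is highest exactly when both factors are. Hence the run induces a greedy run on each $G_i$, whose values satisfy $\alpha=\alpha_1\alpha_2$ and, unless the run is empty, $\beta=\beta_1\beta_2$. Conservation at the common node gives $\operatorname{in}(d_2)=\operatorname{out}(d_1)$.

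If $\operatorname{in}(d)\ge0$, we apply the induction hypothesis to $G_i$ with the number $\alpha_i$, as (1) permits, and obtain
$$\operatorname{out}(d)=\operatorname{out}(d_2)\le\alpha_2\operatorname{out}(d_1)\le\alpha_2\alpha_1\operatorname{in}(d)\le\lambda\operatorname{in}(d).$$
If $\operatorname{in}(d)<0$, then $f\ne0$, so the run is not empty and both $\beta_i$ are finite. Using them instead, we obtain
$$\operatorname{out}(d)=\operatorname{out}(d_2)\le\beta_2\operatorname{out}(d_1)\le\beta_2\beta_1\operatorname{in}(d)\le\lambda\operatorname{in}(d).\qquad\square$$

### 2.2 Optimality and Running Time

Residual networks are needed only to recover the formulation given in [3].

**Definition 2.2.** The *residual network* $G(f)$ contains each arc $a$ with $f(a)<c_a$ as a forward arc with multiplier $\gamma_a$. It contains the reverse of each arc $a$ with $f(a)>0$ as a backward arc with multiplier $1/\gamma_a$. A directed cycle $C$ of $G(f)$ is *flow generating* if $\gamma(C)>1$. Such a cycle, together with a residual path from it to $t$, is a *generalized augmenting path* (GAP).

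Sending $\delta$ units into the backward arc of $a$ means lowering $f(a)$ by $\delta/\gamma_a$. So, for both kinds of residual arc, sending $\delta$ units lowers the excess of the tail by $\delta$ and raises the excess of the head by $\delta$ times the multiplier.

**Theorem 2.2** (Beygang, Krumke and Zeck [3])**.** *Let $f$ be the result of a greedy run on an sp graph $G$.*

1. *Every flow $g$ with $\operatorname{in}(g)\le\operatorname{in}(f)$ satisfies $\operatorname{out}(g)\le\operatorname{out}(f)$.*
2. *If no path is open for $f$, then $f$ is a generalized max flow.*
3. *The network $G(f)$ has no flow generating cycle, and hence no GAP.*

*Proof.* The first two statements follow from (2) with $\lambda=\alpha$, because $\alpha\ge0$ always, and $\alpha=0$ if no path is open.

For the third, suppose that $C$ is a flow generating cycle. As $G$ is acyclic, $C$ contains a backward arc, so it contains a node $v$ of some path used by the run. Reversing the part of this path between $s$ and $v$ gives a residual path $R$ from $v$ to $s$. Send $\varepsilon>0$ units from $v$ around $C$, and send the surplus $\varepsilon(\gamma(C)-1)$ along $R$. Only residual arcs are used, so all arc bounds hold for small $\varepsilon$. The excess of $s$ rises, and every other excess is unchanged. We thus obtain a flow $g$ with $\operatorname{in}(g)<\operatorname{in}(f)$ and $\operatorname{out}(g)=\operatorname{out}(f)$. The run is not empty, so $0<\beta<\infty$, and (2) fails for $\lambda=\beta$. This is a contradiction. $\square$

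To compute a generalized max flow, let each step send as much as possible, and stop when no path is open. Each step saturates an arc, which then stays saturated, so there are at most $m$ steps. One pass through the unsaturated arcs in topological order, recording for each node the highest multiplier with which it is reached from $s$, finds the next path. This pass and the augmentation take $\mathcal O(m)$ arithmetic operations. By Theorem 2.2, a generalized max flow in an sp graph is therefore found with $\mathcal O(m^2)$ arithmetic operations.
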